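# A Short Proof that Problems in Max Φ Have Approximation Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malmström's class Max Φ consists of the problems that maximize a linear functional subject to one h-monotone constraint and a pointwise, downward closed condition, all computable in polynomial time. We give a short, self-contained proof of his theorem that every such problem has a *fully polynomial-time approximation scheme* (FPTAS). The proof consists of one algorithm, a count of its steps and one induction. It needs no exact algorithm, no scaling, no division into large and small objects and no reduction to the 0-1 case. The same argument applies to Min Φ, even if its linear constraint is replaced by an h-monotone one.

## 1 Introduction

The way an optimization problem is written down can guarantee that it is approximable. Papadimitriou and Yannakakis [10] showed this for constant-factor approximation, and Kolaitis and Thakur [7] classified polynomially bounded problems by the form of their defining formulae. Using the metafinite structures of Grädel and Gurevich [3], Malmström [9] gave a criterion of this kind for weighted problems and arbitrarily small error. His class Max Φ contains the problems of the form

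$$\mathrm{opt}_{\mathcal Q}(\mathfrak D)=\max_f\{L(\mathfrak D,f): G(\mathfrak D,f)\leqslant B(\mathfrak D)\wedge(\mathfrak D,f)\models\psi\}.$$

Here $f$ assigns a multiplicity to each object, $L$ is linear, and $\psi$ bounds each multiplicity separately. The functional $G$ is *h-monotone*: it is strictly increasing, and an inequality $G(f)\leqslant G(g)$ persists when the same function is added to $f$ and $g$. All these data are computable in polynomial time. Linear $G$ gives the 0-1, bounded and unbounded Knapsack problems.

Section 3 contains a new proof of the main result of [9].

**Theorem.** *All problems in* Max Φ *have fully polynomial-time approximation schemes.*

The argument in [9] develops an exact dynamic program and a greedy algorithm through seven auxiliary statements. It then scales the first and joins it to the second. The joining step uses an inequality that fails in general (Example 9). We know of no other published proof.

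A shorter proof could be assembled from standard tools. One would compute the largest multiplicity of each object, split its copies into bundles of sizes $1,2,4,\dots$ (compare Lawler [8]), and reprove a 0-1 Knapsack scheme for h-monotone $G$. We avoid this reduction as well. Our algorithm processes the objects in turn and keeps, for a few increasing thresholds $t$, a solution of least $G$ with $L\geqslant t$. To extend a stored solution, only the smallest multiplicity that reaches $t$ has to be tried, and one division finds it. So arbitrary multiplicities add nothing to the error analysis.

The ingredients have precedents. Thinning the states of a dynamic program goes back to Ibarra and Kim [6] and was made into a general method by Woeginger [11]. Closest to our algorithm is the Knapsack scheme of Erlebach, Kellerer and Pferschy [2], which records a least weight for each profit threshold in a geometric grid. Our adaptive thresholds follow the greedy construction of approximate Pareto sets (see Diakonikolas and Yannakakis [1, Section 3.2.1]) and the $K$-approximation sets of Halman et al. [4]. Selecting multiplicities by the profit they reach is familiar from separable nonlinear Knapsack (see Hochbaum [5]). The use of h-monotonicity to exchange an initial part of a solution is Malmström's [9, Lemma 11]. Our contribution is to combine these ideas into a direct proof for the whole class. No result from these papers is assumed.

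Section 4 treats minimization.

## 2 Preliminaries

### 2.1 Arithmetical structures

We let $\mathbb N=\{0,1,2,\dots\}$ and compare and add functions pointwise.

**Definition 1.** An *arithmetical structure* $\mathfrak D=(A,\mathfrak N,W)$ has a finite nonempty set $A$, a structure $\mathfrak N$ on $\mathbb N$ with polynomial-time operations and relations that include the usual arithmetic, and finitely many weight functions $w:A^k\to\mathbb N$, which form $W$.

The signature is fixed. *Polynomial time* means polynomial in $|A|$ and in the largest binary length of a weight. We write $(\mathfrak D,f)$ for $\mathfrak D$ with an additional weight function $f:A^m\to\mathbb N$.

### 2.2 Optimization problems

A feasible solution of value $c$ has *relative error* $|c-\mathrm{opt}|/\max\{c,\mathrm{opt}\}$, taken to be $0$ if $c=\mathrm{opt}=0$.

**Definition 2.** An *FPTAS* takes an instance and a rational $\varepsilon>0$ and finds a feasible solution of relative error less than $\varepsilon$, provided a feasible solution exists. Its running time is polynomial in the size of the instance and in $1/\varepsilon$.

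Replacing $\varepsilon$ by $1/\lceil1/\varepsilon\rceil$, we assume throughout that $1/\varepsilon$ is a positive integer.

### 2.3 Numerical invariants

A *numerical invariant* maps structures to $\mathbb N$ and takes equal values on isomorphic structures. When $\mathfrak D$ is fixed we write $G(f)$ for $G(\mathfrak D,f)$, and similarly for other invariants.

**Definition 3.** An invariant $L$ is *linear* if $L(f+g)=L(f)+L(g)$ for all $\mathfrak D,f,g$. An invariant $G$ is *h-monotone* if for all $\mathfrak D,f,g,h$

(i) $f\leqslant g$ and $f\neq g$ imply $G(f)<G(g)$;

(ii) $G(f)\leqslant G(g)$ implies $G(f+h)\leqslant G(g+h)$.

## 3 The class Max Φ

**Definition 4** ([9, Definition 8]). A maximization problem $\mathcal Q$ on arithmetical structures belongs to Max Φ if, for some fixed $m\geqslant1$,

$$\mathrm{opt}_{\mathcal Q}(\mathfrak D)=\max_{f:A^m\to\mathbb N}\{L(\mathfrak D,f): G(\mathfrak D,f)\leqslant B(\mathfrak D)\wedge(\mathfrak D,f)\models\psi\},$$

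where

(i) $L$, $G$ and $B$ are numerical invariants, $L$ is linear and $G$ is h-monotone;

(ii) $\psi=\forall\bar x\,\varphi(\bar x,f(\bar x))$ for a formula $\varphi(\bar x,y)$ in the signature of $\mathfrak D$ such that $\mathfrak D\models\varphi(\bar a,u)$ implies $\mathfrak D\models\varphi(\bar a,v)$ whenever $v<u$;

(iii) $L$, $G$, $B$ and $\psi$ can be evaluated in polynomial time.

Fix an instance and list $A^m$ as $a_1,\dots,a_n$. Let $\chi_i$ be the characteristic function of $\{a_i\}$, and put $p_i=L(\chi_i)$ and $U=B\sum_ip_i$. We call $f$ *feasible* if it satisfies $G(f)\leqslant B$ and $\psi$.

*Remark.* The definitions have two immediate consequences.

(A) If $f$ is feasible and $g\leqslant f$, then $G(g)\leqslant G(f)$ and $g$ is feasible.

(B) If $f$ is feasible, then $L(f)=\sum_ip_if(a_i)\leqslant U$. Indeed, each unit increase of $f$ raises $G$ by at least $1$, so $f(a_i)\leqslant G(f)\leqslant B$.

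**Theorem 5** ([9, Theorem 10]). *If $\mathcal Q$ belongs to* Max Φ, *then $\mathcal Q$ has an* FPTAS.

If the zero function is infeasible, then by (A) there is no solution. Otherwise we put $\rho=1+\varepsilon/n$ and run the following algorithm. The sets $E_i$ are only used to describe it and are never listed.

**Algorithm** `Sweep`:

1. $M_0:=\{0\}$.
2. For $i=1,\dots,n$, let $E_i$ denote the set of all feasible functions $g+k\chi_i$ with $g\in M_{i-1}$ and $k\in\mathbb N$, and do the following.

   (a) $M_i:=\emptyset$ and $t:=0$.

   (b) While some $h\in E_i$ has $L(h)\geqslant t$: choose such an $h$ with least $G(h)$, add it to $M_i$, and set $t:=\lfloor\rho L(h)\rfloor+1$.
3. Return a member of $M_n$ with largest $L$.

By construction, the members of $M_i$ are feasible and vanish at $a_{i+1},\dots,a_n$. We call one execution of the body of the while loop a *pass*.

**Lemma 6.** `Sweep` *can be implemented in time polynomial in the size of $\mathfrak D$ and in $1/\varepsilon$.*

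*Proof.* Fix $i$. The first pass makes $t\geqslant1$, and each later pass multiplies $t$ by more than $\rho$. By (B) no pass starts with $t>U$. Since $\rho^{n/\varepsilon}\geqslant2$, the number of passes, and hence $|M_i|$, is at most
$$N=2+(n/\varepsilon)\log_2(U+1).$$

To test the loop condition and choose $h$, it suffices by (A) to try, for each $g\in M_{i-1}$, only the least $k$ with $L(g)+kp_i\geqslant t$. If $L(g)\geqslant t$, this is $k=0$. Otherwise it is $k=\lceil(t-L(g))/p_i\rceil$, and we skip $g$ if $p_i=0$. In all cases $k\leqslant t\leqslant2U+1$. So the whole algorithm examines $O(nN^2)$ functions, each with values at most $2U+1$, and evaluates $L$, $G$ and $\psi$ on each in polynomial time. □

**Lemma 7.** *Let $0\leqslant i\leqslant n$, and let $f$ be feasible and vanish at $a_{i+1},\dots,a_n$. Then some $g\in M_i$ satisfies*
$$G(g)\leqslant G(f)\quad\text{and}\quad L(f)\leqslant\rho^iL(g).$$

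*Proof.* For $i=0$ take $g=f=0$. For $i>0$ write $f=f'+k\chi_i$ with $k=f(a_i)$. By (A) and induction, some $g'\in M_{i-1}$ has $G(g')\leqslant G(f')$ and $L(f')\leqslant\rho^{i-1}L(g')$. Put $h=g'+k\chi_i$. Since $G$ is h-monotone and $L$ is linear,
$$G(h)\leqslant G(f)\leqslant B\quad\text{and}\quad L(f)\leqslant\rho^{i-1}L(h).\tag{1}$$
The function $h$ agrees with $f$ at $a_i$ and with $g'$ elsewhere, so it satisfies the pointwise condition $\psi$. Thus $h\in E_i$.

The construction of $M_i$ begins with $t=0$, so there is a last pass that starts with $t\leqslant L(h)$. Let $g$ be the function chosen in it. As $h$ was eligible, $G(g)\leqslant G(h)$. The new threshold $\lfloor\rho L(g)\rfloor+1$ exceeds the integer $L(h)$, for otherwise $h$ would cause another such pass. Hence $L(h)\leqslant\rho L(g)$. Together with (1) this proves the claim. □

*Proof (of Theorem 5).* Apply Lemma 7 with $i=n$ to an optimal $f$. It shows that `Sweep` returns a feasible solution of value at least
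$$\rho^{-n}\,\mathrm{opt}_{\mathcal Q}(\mathfrak D)\geqslant e^{-\varepsilon}\,\mathrm{opt}_{\mathcal Q}(\mathfrak D).$$
The relative error is at most $1-e^{-\varepsilon}<\varepsilon$, and Lemma 6 bounds the running time. □

The following two examples relate the proof to [9].

*Example 8.* `Sweep` uses $G$ only to test feasibility and to compare feasible functions. This matters for $G(f)=\prod_aw(a)^{f(a)}$ with all $w(a)\geqslant2$ (compare [9, Example 18]), whose values can have exponentially many digits. We reject $f$ if some $f(a)$ exceeds $\log_2B$, and otherwise compute $G(f)$ in polynomial time. The proof therefore covers this constraint too.

*Example 9.* The proof of Theorem 10 in [9] first finds a $\delta$-approximate solution using the objects that fit at most $1/\delta$ times. It then fills the remaining capacity with the other objects, and bounds the overall optimum by the sum of the optima of these two subproblems. Take two objects $a,b$, a condition $\psi$ that always holds, and
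$$L(f)=f(a)+f(b),\qquad G(f)=B\cdot f(a)+f(b),\qquad B>1/\delta>1.$$
The first subproblem contains only $a$, and its only $\delta$-approximate solution uses all the capacity. So the two optima are $1$ and $0$, while the overall optimum is $B$. `Sweep` never commits itself to a single partial solution in this way.

## 4 The class Min Φ

Reversing the direction of the sweep gives the result for minimization.

**Definition 10** ([9, Definition 19]). A minimization problem $\mathcal Q$ belongs to Min Φ if

$$\mathrm{opt}_{\mathcal Q}(\mathfrak D)=\min_{f:A^m\to\mathbb N}\{L(\mathfrak D,f): I(\mathfrak D,f)\geqslant B(\mathfrak D)\wedge(\mathfrak D,f)\models\psi\},$$

where $m$, $L$, $B$ and $\psi$ are as in Definition 4, and $I$ is a linear invariant computable in polynomial time.

The first assertion of the next theorem is Theorem 21 of [9].

**Theorem 11.** *If $\mathcal Q$ belongs to* Min Φ, *then $\mathcal Q$ has an* FPTAS. *This remains true if, in Definition 10, $I$ is h-monotone instead of linear.*

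*Proof.* In both cases $I$ is nondecreasing and satisfies Definition 3(ii). We may assume that the zero function satisfies $\psi$, since otherwise there is no solution.

Lowering a value $f(a_i)>B$ to $B$ preserves $\psi$ and does not increase $L$. It also preserves $I(f)\geqslant B$, because either $I(B\chi_i)\geqslant B$, or $I$ is linear with $I(\chi_i)=0$. Use binary search to find the largest $u(a_i)\leqslant B$ such that $u(a_i)\chi_i$ satisfies $\psi$. Every $f\leqslant u$ satisfies $\psi$, and it remains to minimize $L(f)$ subject to $f\leqslant u$ and $I(f)\geqslant B$.

Run `Sweep` with $E_i=\{g+k\chi_i:g\in M_{i-1},\ 0\leqslant k\leqslant u(a_i)\}$ and with the following steps in place of (a) and (b).

(a′) $M_i:=\emptyset$ and $t:=L(u)$.

(b′) While some $h\in E_i$ has $L(h)\leqslant t$: choose such an $h$ with greatest $I(h)$, add it to $M_i$, and set $t:=\lceil L(h)/\rho\rceil-1$.

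Among the $g\in M_n$ with $I(g)\geqslant B$, if there are any, return one with least $L$.

A pass requires $t\geqslant0$ and replaces $t$ by an integer below $t/\rho$. So for each $i$ there are at most $2+(n/\varepsilon)\log_2(L(u)+1)$ passes. For each $g\in M_{i-1}$ only the largest $k\leqslant u(a_i)$ with $L(g)+kp_i\leqslant t$, if one exists, has to be tried. The running time is therefore polynomial in the size of $\mathfrak D$ and in $1/\varepsilon$.

We claim that for every $f\leqslant u$ vanishing at $a_{i+1},\dots,a_n$, some $g\in M_i$ satisfies
$$I(g)\geqslant I(f)\quad\text{and}\quad L(g)\leqslant\rho^iL(f).$$
For $i=0$ take $g=0$. For $i>0$ write $f=f'+k\chi_i$ with $k=f(a_i)$, and let $g'\in M_{i-1}$ be given by induction for $f'$. Then $h=g'+k\chi_i$ lies in $E_i$, with $I(h)\geqslant I(f)$ and $L(h)\leqslant\rho^{i-1}L(f)$. Since $L(h)\leqslant L(u)$, there is a last pass that starts with $t\geqslant L(h)$. The function $g$ chosen in it has $I(g)\geqslant I(h)$ and $\lceil L(g)/\rho\rceil-1<L(h)$. Hence $L(g)\leqslant\rho L(h)$, which proves the claim.

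If the instance has a solution, the claim for $i=n$ shows that the algorithm returns a feasible function of value at most $e^\varepsilon\,\mathrm{opt}_{\mathcal Q}(\mathfrak D)$. Its relative error is at most $1-e^{-\varepsilon}<\varepsilon$. □
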